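# Repeated Distributed Voting When Only the Winners Are Announced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents has a private preference in $[0,1]$ for each of $K$ candidates. The agents hold a sequence of plurality elections, casting at most $m$ votes each per round, and only the winner of each round is announced. We ask how many rounds are needed to elect a candidate whose expected total preference is within $R$ of the best. Let $L=\ln(\sqrt N/R)$. When $R\ge1$ and $L$ exceeds a constant multiple of $\ln K\ln\ln(8K)$, the answer is $\Theta(KL^2/\ln(m+1))$. For two candidates we also find the leading constant: regret $1$ takes $(\frac18+o(1))\log_2N\log_3N$ rounds. The lower bounds cover nonuniform strategies with shared randomness, while the matching schemes use private randomness only.

**Mathematics Subject Classification.** 68W15, 68Q17, 91B12.

## Introduction

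We consider $N$ agents who want to elect, among $K$ candidates, one that maximizes the sum of their preferences. Each agent knows only its own preferences, which lie in $[0,1]$. The regret of a voting strategy is the worst-case expected gap between the total preference of the best candidate and that of the elected one.

Auer and Cesa-Bianchi [1] studied this problem for a single plurality election. With one vote per agent, their linear voting scheme has regret $O(\sqrt{NK\ln K})$. They also showed that every single-vote strategy has regret $\Omega(\sqrt{NK})$ when $K\ge768$ and $N\ge K^3/64$. One of their motivations was to disclose little about the preferences.

We ask how far the $\sqrt N$ regret can be lowered by voting again, when the ballots and the tallies stay secret and only the winners are announced. Write the target regret as $R=\sqrt N e^{-L}$, and allow $m$ votes per agent in each round. Theorems 2.2 and 3.6 show that, for $R\ge1$ and $L\ge C\ln K\ln\ln(8K)$, the optimal number of rounds is
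$$\Theta\!\left(\frac{KL^2}{\ln(m+1)}\right).$$
In this range, therefore, the regret decays exponentially in the *square root* of the number of rounds. Moreover, replacing single votes by unrestricted ballots saves a factor of order $\ln K$ in the number of rounds, and no more. For two candidates, Theorems 2.3 and 3.5 show that the optimal number of rounds is
$$\frac{L^2}{2\ln2\ln3}+O\big((\ln N)^{3/2}\big),$$
uniformly in $1\le R\le\sqrt N$.

The square is the price of hiding the tallies. With two candidates and public tallies, the agents could randomly round their preferences to $O(L+1)$ binary digits and add up one digit per round. A binary search on the sum of the preferences would be equally fast, but ballots cannot carry real numbers. Our main work is the lower bound. It shows that an accurate strategy must bring many essentially different elections very close to a tie, and that each such near tie costs many rounds.

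Several related models have been studied. Nisan [7] and Viola [10] consider players who compare the sum of their numbers with a threshold, and count the individual bits sent. In Krajíček's real game [6] a referee announces the outcomes of comparisons, but the messages are arbitrary real numbers. The simulation of weighted thresholds by unweighted majorities is a classical question for circuits; see Goldmann, Håstad and Razborov [5] and Chen, Oliveira and Servedio [2]. Posobin [8] studies adaptive majority queries of restricted fan-in. In our problem every agent may take part in every round and may preprocess its input arbitrarily. We know of no earlier lower bound of order $L^2$ in this setting.

Our schemes use the standard devices of randomized rounding, pairwise independence and dithering [9]. Our lower bounds start from Yao's averaging principle [11] and, as in [1], use the Berry–Esseen theorem.

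## 1. Notation

Let $K\ge2$ and $1\le m\le K$. The preference of agent $i$ for candidate $j$ is $x_{i,j}\in[0,1]$. Put $G_j=\sum_i x_{i,j}$ and $G_{\rm best}=\max_jG_j$.

In each round, every agent votes for a set of at most $m$ candidates, possibly empty. This set is a measurable function of the agent's index, its preferences, its private randomness and the previous winners. The candidate with the most votes wins the round, with ties going to the smallest index. The winner of the last round is elected. Any candidate determined by the previous winners can be elected with one extra round.

Let $r^*(N,K,m,R)$ be the least number of rounds of a strategy such that
$$G_{\rm best}-\mathbb E[G_{\rm elected}]\le R$$
for all preferences. Throughout, $R\ge1$ and $L=\ln(\sqrt N/R)$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

## 2. Analysis of two repeated voting schemes

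A *counter* on a set $A$ of agents is a sum $D=\sum_{i\in A}d_i$, where agent $i$ knows $d_i\in\{0,1\}$. To *measure* $D$ on a public interval with resolution $T\ge2$ is to produce a public estimate of $D$. Whenever $D$ lies in the interval, the error must be at most $1/T$ times the length of the interval.

**Lemma 2.1.**

(a) *One single-vote round decides whether $D\ge\theta$, for any public $\theta$. Hence $\lceil\log_2T\rceil$ rounds measure a counter with resolution $T$.*

(b) *If $m\ge2$ and $1\le|A|\le N/2$, then $2m\lceil\log_mT\rceil$ rounds measure any $m-1$ counters on $A$ with resolution $T$.*

*Proof.* (a) We may assume $\theta\in\{1,\dots,N\}$. Put $d_i=0$ outside $A$. Agent $i$ votes for candidate 1, abstains, or votes for candidate 2 according as $d_i-\mathbf 1\{i\le\theta\}$ is $1$, $0$ or $-1$. Candidate 1 wins exactly when $D\ge\theta$.

(b) Consider counters $D_a$ and thresholds $\theta_a$, where $a<m$. We may assume that each $\theta_a$ is a nonnegative integer, and we omit counters with $\theta_a>|A|$. The agents in $A$ give $D_a$ votes to candidate $a$. The other agents give $|A|-\theta_a$ votes to candidate $a$ and $|A|$ votes to candidate $m$. The winner either names a counter with $D_a\ge\theta_a$ or, if it is $m$, shows that there is none.

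Cut the interval of each counter into $m$ equal parts, and use the highest interior cut points as thresholds. Each round either locates one counter, which is then set aside, or lets all remaining thresholds drop to the next cut point. After at most $2m$ rounds every interval has shrunk by a factor $m$. We repeat this $\lceil\log_mT\rceil$ times. $\square$

The first scheme adds the preferences digit by digit. A private dither makes the digit sums predictable, so that they need only be searched for in short intervals.

**Theorem 2.2.** *If $R\ge1$ and $L\ge C\ln K$, then*
$$r^*(N,K,m,R)\le \frac{CKL^2}{\ln(m+1)}.$$

*Proof.* Let $\lambda=e^{2L}$ and $n=\lceil\log_2\lambda\rceil$. Split the agents into three nonempty groups of size at most $N/2$.

In the first round the agents use the linear scheme of [1]. Agent $i$ votes for $j$ with probability $x_{i,j}/K$ and abstains with the remaining probability. Let $w$ be the winner. The tallies have means $G_j/K$ and their variances sum to at most $N$. Hence
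$$\mathbb E(G_{\rm best}-G_w)^2\le4K^2N.$$

Next, agent $i$ draws $U_i$ uniformly from $[0,1)$ and computes the binary expansions
$$\frac{1+x_{i,j}-x_{i,w}}2+U_i=\sum_{s\ge0}2^{-s}d_{i,j,s}.$$
Put $D_j=\sum_id_{i,j,0}$. For each group $A$ and each $s\ge1$, put $D_{j,s,A}=\sum_{i\in A}d_{i,j,s}$. Given $w$, these counters have means $N/2+(G_j-G_w)/2$ and $|A|/2$, respectively. Moreover,
$$\frac{G_j-G_w}2+\sum_i\Big(U_i-\frac12\Big)=D_j-\frac N2+\sum_{s\ge1}\sum_A2^{-s}\Big(D_{j,s,A}-\frac{|A|}2\Big).\tag{1}$$

The agents discard every $j\ne w$ with $D_j<N/2-2\lambda\sqrt N$. With resolution $\lambda^2$, they measure each $D_j$ on $N/2\pm2\lambda\sqrt N$, and each $D_{j,s,A}$ with $s\le n$ on $|A|/2\pm2\lambda\sqrt N$. They substitute the estimates into the right side of (1), truncated at $s=n$, and elect the surviving candidate with the largest value.

The tests and the counters $D_j$ take $O(KL)$ rounds. Each group has $Kn$ further counters. By Lemma 2.1, these take $O(KL^2/\ln(m+1))$ rounds in all, which dominates $O(KL)$.

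Let $Z$ be the maximum of $G_{\rm best}-G_w$ and the absolute deviations of the $(3n+1)K$ measured counters from their conditional means. Then $\mathbb EZ^2\le CK^2LN$.

If $Z\le\lambda\sqrt N$, a best candidate survives and all counters of survivors lie in their intervals. The measurement error in (1) is then at most $16\sqrt N/\lambda$. For each $j$, the omitted tail has mean zero and variance at most $N/\lambda^2$. This case therefore contributes at most $C\sqrt{KN}/\lambda$ to the regret.

If $Z>\lambda\sqrt N$, every survivor satisfies $G_{\rm best}-G_j\le3Z+4\lambda\sqrt N\le7Z$. This case contributes at most $7\mathbb EZ^2/(\lambda\sqrt N)$.

The regret is thus at most $CK^2L\sqrt N/\lambda\le R$. $\square$

With two candidates a ballot has three possible values, which suggests using ternary digits. This seems to leave no votes for setting a threshold. We recover them by arranging that, in each position, a few designated agents have digit zero.

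**Theorem 2.3.** *As $N\to\infty$, uniformly in $1\le R\le\sqrt N$,*
$$r^*(N,2,1,R)\le\frac{L^2}{2\ln2\ln3}+O\big((\ln N)^{3/2}\big).$$

*Proof.* Let $n$ be the least even integer with $Q=3^n\ge3e^L$, and let $H=(Q-1)/4$, an integer. Every integer $z$ is congruent modulo $Q$ to a unique sum $\sum_{s<n}3^sd_s(z)$ with $d_s(z)\in\{-1,0,1\}$. Each $d_s$ is an odd function.

We first claim that for all $s$ and $z$, some $c\in\{0,1,2,3\}$ gives $d_s(z+cH)=0$. Modulo $P=3^{s+1}$, the condition $d_s=0$ describes a block of $3^s$ consecutive residues. On the circle $\mathbb R/P\mathbb Z$, the four points $cQ/4$ are the four multiples of $P/4$. The gaps between the integer points $cH=cQ/4-c/4$ are therefore at most $\lfloor(P+3)/4\rfloor\le3^s$. This proves the claim.

By symmetry, there is an odd function $c_s:\mathbb Z/Q\mathbb Z\to\{-3,\dots,3\}$ such that $d_s(z+c_s(z)H)=0$ for all $z$.

Put $T=\lceil\sqrt{\ln N}\rceil$ and $h=\lceil ne^T\sqrt N\rceil$. For large $N$, fix disjoint groups $A_0,\dots,A_{n-1}$ of $h$ agents each. Agent $i$ rounds $Q(x_{i,1}-x_{i,2})$ to an adjacent integer $z_i$, randomly and without bias.

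The agents now create public, pairwise independent, uniform numbers $u_i\in\{0,\dots,Q-1\}$. Take the smallest field of characteristic 3 with at least $\max\{Q,N\}$ elements, and assign distinct elements $\xi_i$ to the agents. Agent 1 draws two uniform elements $a,b$ and broadcasts them in $O(\ln N)$ rounds while the others abstain. The ternary digits of $u_i$ are the first $n$ coordinates of $a+b\xi_i$.

Let $c'_i=c_s(z_i+u_i)$ for $i\in A_s$, and let $c'_i=0$ outside the groups. Write
$$z_i+u_i+c'_iH=Qb_i+\sum_{s<n}3^sd_{i,s},\qquad d_{i,s}\in\{-1,0,1\},\quad |b_i|\le3.\tag{2}$$
Put $D_s=\sum_id_{i,s}$. Given the $z_i$, the summands are pairwise independent. Each is an odd function of a uniform residue, so it has mean zero. By Chebyshev's inequality, all $|D_s|$ are less than $h$ except with probability $e^{-2T}$.

Since $d_{i,s}=0$ on $A_s$, one round decides whether $D_s\ge\theta$ for any integer $|\theta|\le h$. The agents outside $A_s$ vote their digits, and the agents in $A_s$ supply the offset $-\theta$. Thus $2n$ rounds test whether $-h\le D_s<h$ for all $s$. If the test fails, the agents draw new $u_i$, making at most $T$ attempts. This costs $O(T\ln N)$ rounds, and all attempts fail with probability at most $N^{-2}$.

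After a successful attempt, binary search finds $D_s$ within $3^{-s}\sqrt N/n$ in $s\log_23+O(T)$ rounds. By Lemma 2.1(a), another $O(\ln N)$ rounds find $\sum_ib_i$ and $\sum_ic'_i$ exactly. By (2), the agents then know $\sum_iz_i$ within $\sqrt N$. They elect according to the sign of their estimate.

The total rounding error has standard deviation at most $\sqrt N/2$. So the regret is at most $3\sqrt N/(2Q)+1/N\le R$. The number of rounds is at most $\frac12n^2\log_23+O(T\ln N)$, and $n=L/\ln3+O(1)$. $\square$

## 3. Optimality of the schemes

We first outline the argument. From the elections actually held, we select the vote margins that are much smaller than their standard deviations. Such near ties are unlikely, so a short sequence of winners can account for only a few of them. We then perturb the preferences while fixing each agent's contribution to every selected margin. The other margins are large enough to absorb the perturbation, so no winner changes. If few margins were selected, the perturbation can nevertheless change the best candidate.

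We use two standard facts about a sum $Y$ of independent variables with total variance $W$; see [3] and [1, Lemmas 2.1 and 3.4].

* *Bernstein's inequality.* If the centered summands are bounded by $b$ in absolute value, then
$$\mathbb P\{|Y-\mathbb EY|\ge t\}\le2\exp\Big(-\frac{t^2}{2W+2bt/3}\Big).$$
* *Berry–Esseen theorem.* If the summands take values in $\{-1,0,1\}$ and $W>0$, the distribution function of $(Y-\mathbb EY)/\sqrt W$ is uniformly within $12/\sqrt W$ of the standard normal one.

**Lemma 3.1.** *Let $X_i$ be independent. For $a=1,\dots,n$, let $F_a=b_a+\sum_if_{a,i}(X_i)$, where $b_a$ is constant and $f_{a,i}$ takes values in $\{-1,0,1\}$. Let $W_a$ be the conditional variance of $F_a$ given all $f_{a',i}(X_i)$ with $a'<a$. Then, for any constants $D_a>0$,*
$$\mathbb P\Big\{\sqrt{W_a}\ge D_a(1+|F_a|)\text{ for all }a\Big\}\le\prod_{a=1}^n\frac{25}{D_a}.$$

*Proof.* The conditioning determines $W_a$ and the first $a-1$ events, and leaves the $X_i$ independent. Put $s=\sqrt{W_a}/D_a$. If $s<1$, the $a$th event is impossible. Otherwise the Berry–Esseen theorem bounds its conditional probability by
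$$\frac{2s}{\sqrt{2\pi W_a}}+\frac{24}{\sqrt{W_a}}\le\frac{25}{D_a}.\qquad\square$$

### 3.1. Hard profiles and their perturbations

Assume $L\ge C\ln K$. Fix a strategy, possibly with shared randomness, that has regret at most $R$ and uses $r\le KL^2$ rounds. Put
$$k=K-1,\qquad B=(KL)^3,\qquad\Delta=\sqrt Ne^{-\ell},\qquad g=\Delta\sqrt{\ln K}.$$
The parameter $\ell$ will be chosen in $[0,L-C_1\ln B]$, where $C_1\ge3$ is an absolute constant fixed in Lemma 3.4. Thus $B^{C_1}R\le\Delta\le\sqrt N$. We may take $L$, and hence $B$, to exceed any absolute constant.

**The distribution.** Every agent has preference $\frac12+5g/N$ for candidate $K$. The remaining preferences form a profile $x=(x_1,\dots,x_N)$ with $x_i\in[0,1]^k$. Let $\mu$ be the uniform distribution on profiles, and let $S_j=G_j-N/2$ for $j\le k$. Define the probability distribution $\nu$ by
$$\omega(x)=\frac{d\nu}{d\mu}(x)\ \propto\ \exp\Big(-\frac{\|S(x)\|^2}{2\Delta^2}\Big).$$

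Under $\mu$, the $S_j$ are independent, with symmetric unimodal densities and variance $N/12$. Therefore
$$\mu\{|S_j|\le\Delta\}\ge e^{-\ell}\mu\{|S_j|\le\sqrt N\}\ge\tfrac{11}{12}e^{-\ell}.$$
Unimodality also implies that, under $\nu$, $|S_j|$ is stochastically dominated by the absolute value of a centered Gaussian of variance $\Delta^2$. Consequently
$$\omega\le(2e^\ell)^k,\qquad\nu\Big\{\max_j|S_j|>4g\Big\}\le2K^{-7}\le\frac1{64}.\tag{3}$$

By averaging, we fix all the randomness of the strategy so that its mean regret under $\nu$ is at most $R$.

**Margins and lists.** A *transcript* is a sequence $\tau=(w_1,\dots,w_r)$ of candidates. It determines the tallies $V_{t,j}$ of round $t$ as functions of the profile. Its *margins* are the functions $V_{t,w_t}-V_{t,j}$ with $j\ne w_t$, indexed by their positions $(t,j)$. Each has the form $F=\sum_if_i(x_i)$ with $f_i\in\{-1,0,1\}$. There are at most $rK\le B$ margins.

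A *list* $\mathcal A$ is a set of margins of one transcript. For each agent $i$, the values $(f_i)_{F\in\mathcal A}$ partition $[0,1]^k$ into *cells*. We ignore null cells. For any sum $F=\sum_if_i(x_i)$, let $\bar f_i$ be the mean of $f_i$ on the cell of $x_i$, and put
$$W(F|\mathcal A)=\sum_i\operatorname{Var}_\mu(f_i\mid\text{cell of }x_i),\qquad\sigma^2(F|\mathcal A)=\mathbb E_\mu W(F|\mathcal A).$$
The number $\sigma(F|\mathcal A)$ does not increase when the list grows, and it vanishes for $F\in\mathcal A$. We call $F$ *$M$-loose* at $x$ if
$$\sigma(F|\mathcal A)\le2M(1+|F(x)|).$$

**Moves.** A *move* for $\mathcal A$ consists of a number $q\in(0,1]$ and functions $\varphi_i:[0,1]^k\to[-1,1]$ with mean zero on every cell of agent $i$. It turns $x$ into a random profile $y$ as follows. Each agent joins a set $I$ independently with probability $q$. For $i\notin I$, let $y_i=x_i$. For $i\in I$, draw $y_i$ independently from the cell of $x_i$, with density $1+\varphi_i$ relative to the uniform distribution on that cell.

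If $x\sim\mu$, the density of $y$ with respect to $\mu$ is
$$\prod_i(1+q\varphi_i(y_i)).\tag{4}$$
The *drift* of the move is the vector $q\sum_i\mathbb E_\mu[\varphi_i(x_i)x_i]$.

In Sections 3.2 and 3.3 we shall designate some lists as *cheap*. To each cheap list we attach a number $q\in[1/N,1]$, an orthogonal projection $\Pi$ on $\mathbb R^k$ of rank at least $3k/4$, and $k$ moves $(q,\varphi^j)$. They will satisfy
$$\text{drift of }(q,\varphi^j)=22g\,\Pi e_j,\qquad q\sum_{j=1}^k\sigma^2(S_j|\mathcal A)\le\frac{g^2}{B^2},\tag{5}$$
where $e_j$ is the $j$th coordinate vector. These objects depend only on the list.

**Typical profiles.** Consider the following sums, over all transcripts and all their lists:

* the tallies $V_{t,j}$;
* $\sum_i(f_i-\bar f_i)$, $\sum_i(f_i-\bar f_i)^2$ and $W(F|\mathcal A)$, where $F$ is a margin or one of the $S_j$;
* $\sum_i\varphi_i(x_i)$ and the coordinates of $\sum_i\mathbb E_\mu[\varphi_ix_i\mid\text{cell}]$, for each attached move.

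There are $e^{O(rK)}$ such sums. Under $\mu$, each has independent summands lying within 4 of their means. Call $x$ *typical* if every such sum $Y$ satisfies
$$|Y(x)-\mathbb E_\mu Y|\le B\big(\sqrt{\operatorname{Var}_\mu Y}+1\big).$$
By Bernstein's inequality and (3), the atypical profiles have $\nu$-measure at most
$$(2e^L)^ke^{O(rK)}\cdot2e^{-B/5}\le0.01.$$

For typical $x$, writing $\sigma=\sigma(F|\mathcal A)$ and $W=W(F|\mathcal A)$, we have
$$\Big|\sum_i(f_i-\bar f_i)\Big|\le B(\sigma+1),\qquad\max\Big\{W,\sum_i(f_i-\bar f_i)^2\Big\}\le(\sigma+B)^2,\tag{6}$$
$$W\ge\sigma^2/2\quad\text{if }\sigma\ge4B.\tag{7}$$
Here we used that a sum of independent variables in $[0,b]$ has variance at most $b$ times its mean.

**Selecting near ties.** A *scan at level $M$* examines a set of margins in order of position. It adds $F$ to the current list $\mathcal A$ if
$$\frac{\sigma(F|\mathcal A)}{M(1+|F(x)|)}\ge\theta.\tag{8}$$
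For each scan and each position, $\theta$ is an independent uniform number in $[1,2]$. After the scan, every examined margin is $M$-loose at $x$, and it stays so as the list grows.

A *selection* starts from the empty list and performs at most $L$ scans on the transcript of $x$. The sets examined, the levels and the stopping rule depend only on the transcript and on the lists obtained so far.

A selection makes at most $rKL\le B$ comparisons. Call $x$ *robust* if the two sides of (8) differ by more than $B^{-2}$ in all of them. Each comparison uses a fresh $\theta$, so any fixed $x$ is robust with probability at least $1-2/B$.

Say that $y$ *preserves* a margin $F$ if
$$|F(y)-F(x)|\le B^{-3}(1+|F(x)|).$$

**Lemma 3.2.** *If $y$ preserves all margins of a round, then, given the same previous winners, that round has the same winner at $x$ and $y$. If $x$ is robust and $y$ preserves all margins examined in an initial sequence of scans, those scans produce the same list at $x$ and $y$.*

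*Proof.* Margins are integers, so a preserved margin keeps its sign, and stays zero if it was zero. This gives the first assertion.

Passing from $x$ to $y$ multiplies the denominator in (8) by a factor in $[1-B^{-3},1+B^{-3}]$. Since $\theta B^{-3}<B^{-2}$, no comparison changes. The second assertion follows by induction over the comparisons. $\square$

**Lemma 3.3.** *Let $x$ be typical, let $\mathcal A$ be a list of its transcript, and let $M\ge B$. Apply a move for $\mathcal A$ that satisfies one of the following:*

(a) *$\varphi=0$ and $M\sqrt q\le B^{-5}$;*

(b) *$q\ge1/N$ and $Mq\sqrt N\le B^{-5}$.*

*Then, with probability at least $0.99$, all margins that are $M$-loose at $x$ are preserved.*

*Proof.* Let $F$ be a margin or one of the $S_j$. Since $1+\varphi_i\le2$, the definition of a move and (6) give
$$\mathbb E[F(y)-F(x)]=-q\sum_i(f_i-\bar f_i)+q\sum_i\mathbb E_\mu[\varphi_if_i\mid\text{cell}],\tag{9}$$
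$$\operatorname{Var}F(y)\le2q\Big(W+\sum_i(f_i-\bar f_i)^2\Big)\le4q(\sigma+B)^2.\tag{10}$$
The last sum in (9) vanishes in case (a). In general its absolute value is at most $\sqrt{NW}$, by the Cauchy–Schwarz inequality.

Hence $\mathbb E|F(y)-F(x)|$ is at most $3\sqrt q(\sigma+B)$ in case (a), and at most $4q\sqrt N(\sigma+B)$ in case (b). For an $M$-loose margin, both bounds are at most $12B^{-5}(1+|F(x)|)$. Markov's inequality and a union bound give a failure probability of at most $12/B$. $\square$

We say that a selection *succeeds* if it ends with a cheap list, and all margins of the transcript are $M$-loose for some $M\ge B$ with $Mq\sqrt N\le B^{-5}$. Here $q$ is the number attached to that list. The next lemma is where small regret is used.

**Lemma 3.4.** *If the absolute constant $C_1$ is large enough, every selection succeeds with probability less than $1/2$, over $x\sim\nu$ and the numbers $\theta$.*

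*Proof.* Suppose otherwise. When $\max_j|S_j|\le4g$, candidate $K$ leads by at least $g$. The probability that this happens and $K$ is not elected is at most $R/g$.

We can therefore fix the numbers $\theta$ so that there is a set $E$, with $\nu(E)\ge0.4$, of profiles with the following properties. They are typical and robust, the selection succeeds, $\max_j|S_j|\le4g$, and $K$ is elected.

Take $x\in E$, and consider the objects attached to its list. At least $k/2$ indices $j$ have $\Pi_{jj}\ge1/2$, and $\|\Pi S(x)\|^2\le16kg^2$. So one of these indices has $|(\Pi S(x))_j|\le6g$. Apply the move $(q,\varphi^j)$ for the first such $j$, and write
$$S(y)=S(x)+22g\,\Pi e_j+\zeta.$$

By (9) and typicality, each coordinate of $\mathbb E\zeta$ is at most $2qB(\sqrt N+1)\le1$ in absolute value. By (5) and (10),
$$\mathbb E\|\zeta\|^2\le8g^2/B^2+2k\le10g^2/B^2.$$
So $\|\zeta\|\le g/K$ with probability at least $0.99$. In that case
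$$S_j(y)\ge-4g+11g-g=6g.$$
Expanding the square and using the choice of $j$ also gives $\|S(y)\|^2\le\|S(x)\|^2+Cg^2$. Thus $\omega(x)\le K^C\omega(y)$.

The product (4) is at most $\exp\big(q\sum_i\varphi^j_i(x_i)+2q|I|\big)$. The first term of the exponent is at most $qB(\sqrt N+1)\le1/2$. The second has mean $2q^2N\le2B^{-12}$. Hence the product is at most $e$ with probability at least $0.99$.

Finally, by Lemmas 3.2 and 3.3, $y$ has the same transcript and the same list as $x$ with probability at least $0.99$. All these conclusions hold together with probability at least $0.9$.

For a transcript $\tau$ ending in $K$ and a cheap list $\mathcal A$ of $\tau$, let $Y_{\tau,\mathcal A,j}$ be the set of profiles $y$ such that:

* $y$ has transcript $\tau$ and list $\mathcal A$;
* $S_j(y)\ge6g$;
* the product (4) for the $j$th move of $\mathcal A$ is at most $e$.

Write $P_{\mathcal A,j}$ for the transition kernel of that move. Then
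$$0.36\le K^C\sum_{\tau,\mathcal A,j}\iint\mathbf 1\{y\in Y_{\tau,\mathcal A,j}\}\,\omega(y)\,P_{\mathcal A,j}(x,dy)\,\mu(dx)\le eK^C\sum_{\tau,\mathcal A,j}\nu(Y_{\tau,\mathcal A,j}).$$
A profile belongs to at most $k$ of these sets, and on each of them the strategy loses at least $g$. The last sum is therefore at most $kR/g$.

It follows that $g\le K^{C'}R$ for an absolute constant $C'$ that does not depend on $C_1$. For $C_1\ge C'+1$, this contradicts $\Delta\ge B^{C_1}R$. $\square$

### 3.2. A lower bound for two candidates

**Theorem 3.5.** *Let $K=2$, $R\ge1$ and $L\ge2$. Every strategy with regret at most $R$, even with shared randomness, uses at least*
$$\frac{L^2}{2\ln2\ln3}-CL\ln L$$
*rounds.*

*Proof.* We may assume that $L$ is large and $r\le2L^2$. Set
$$\ell=L-C_1\ln B,\qquad d=\Big\lfloor\frac{\ell-8\ln B}{\ln3}\Big\rfloor,\qquad M_s=e^\ell3^{-s}B^{-6}.$$
Then $M_s\ge B^23^{d-s}$.

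Call a list cheap if it has at most $d$ elements. Here $k=1$, and we take $\Pi=1$. Let $\varphi_i(x_i)$ be the sign of $x_i-\mathrm{med}$, where $\mathrm{med}$ is a median of the cell of $x_i$. Put
$$\alpha=\frac1N\sum_i\mathbb E_\mu[\varphi_ix_i]=\frac1N\sum_i\mathbb E_\mu|x_i-\mathrm{med}|.$$
On a set of Lebesgue measure $p$, the mean distance to any given point is at least $p/4$. Each agent has at most $3^{|\mathcal A|}$ cells, so $\alpha\ge3^{-|\mathcal A|}/4$.

Take $q=22g/(\alpha N)$. Since $\sigma^2(S_1|\mathcal A)\le\alpha N$ and $g\ge22B^2$, condition (5) holds. Moreover,
$$M_sq\sqrt N\le88B^{-6}\le B^{-5}\qquad\text{whenever }|\mathcal A|\le s\le d.$$
In particular $q\le1$, and clearly $q\ge1/N$.

The selection scans all margins at the levels $M_0,M_1,\dots,M_d$ in turn. It stops after scan $s$ if the list has at most $s$ elements. Whenever this stopping condition is met, the selection succeeds. By Lemma 3.4, with probability more than $1/2$ the condition is never met.

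In that case, let $F_0,\dots,F_d$ be the first $d+1$ margins added. The margin $F_s$ was added at a level at least $M_s$. If $x$ is typical, (7) gives
$$\sqrt{W(F_s\mid\{F_0,\dots,F_{s-1}\})}\ge\tfrac12M_s(1+|F_s(x)|),\qquad0\le s\le d.$$
There are $2^r$ transcripts and at most $r^{d+1}$ sequences of positions. Lemma 3.1 and (3) yield
$$0.49\le2e^\ell\,2^r\prod_{s=0}^d\frac{50r}{M_s}\le2e^\ell\,2^r\,3^{-d(d+1)/2}.$$
Since $d=L/\ln3-O(\ln L)$, the theorem follows. $\square$

### 3.3. A lower bound for any number of candidates

**Theorem 3.6.** *Let $1\le m\le K$, $R\ge1$ and $L\ge C\ln K\ln\ln(8K)$. Every strategy with at most $m$ votes per agent in each round and regret at most $R$, even with shared randomness, uses at least*
$$\frac{KL^2}{C\ln(m+1)}$$
*rounds.*

A union bound over all $K^r$ transcripts would put $\ln K$ in the denominator. To get $\ln(m+1)$, we distinguish rounds by the expected support of their winners. Few candidates can have large support, so such winners are cheap to name. A winner with small support is expensive to name, but its margins say little about any one agent.

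Take $\ell=L/2$ and $J=\lceil2\log_2\ln(8K)\rceil$. By the hypothesis on $L$, we may assume $C_1\ln B\le L/2$ and $(J+1)\ln B\le L/1000$.

The *class* of round $t$ of a transcript, and of its margins, is
$$\min\Big\{J,\Big\lfloor\log_2\frac N{\mathbb E_\mu V_{t,w_t}}\Big\rfloor\Big\},$$
interpreted as $J$ when the expectation is zero. For $0\le c\le J$, define
$$\gamma_c=\frac{2^{-c/4}L}{50},\qquad M_{J+1}=B,\qquad M_c=B^7e^{\gamma_c}M_{c+1}.$$
Then $M_0\le e^{L/4}$.

For $c=J,J-1,\dots,0$, the selection scans the margins of class $c$ at level $M_c$. At the end, every margin is $M_0$-loose. Let $n_c$ be the number of margins added in the scan of class $c$. Put $A_c=m2^{c+1}+1$ for $c<J$, and $A_J=K+1$.

**Lemma 3.7.** *With probability at least $0.9$, over $x\sim\nu$ and the numbers $\theta$, the profile $x$ is typical and*
$$n_c\gamma_c\le r\ln A_c+2KL\qquad\text{for all }0\le c\le J.\tag{11}$$

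*Proof.* Fix $c$ and the numbers $\theta$. Let $n$ be the least integer with $n\gamma_c>r\ln A_c+2KL$. Let $E$ be the set of typical robust profiles with $n_c\ge n$. We bound $\mu(E)$.

Call a round *heavy* if its class is at most $c$, and *light* otherwise. Given the previous winners, at most $A_c-1$ candidates would make the round heavy by winning it. For $c<J$, this holds because the expected tallies sum to at most $mN$.

The *advice* $u(x)$ has one symbol per round. In a light round the symbol is $*$. In a heavy round it is the rank of the winner among the candidates just described. There are at most $A_c^r$ advice strings.

Given any advice string $u$ and any profile $y$, decode a transcript $\tau(u,y)$ round by round. At a symbol $*$, take the true winner at $y$ given the history decoded so far. At any other symbol, take the candidate it names, or candidate 1 if it names none. Let $\mathcal A(u,y)$ be the list produced by the scans of classes $J,\dots,c+1$ on this transcript, with the margins evaluated at $y$.

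Take $x\in E$. Let $\tau$ be its transcript and $\mathcal A$ its list just before the scan of class $c$. Let $F_1,\dots,F_n$ be the first $n$ margins added in that scan. Apply the move for $\mathcal A$ with $\varphi=0$ and $\sqrt q=B^{-5}/M_{c+1}$.

All margins of light rounds are $M_{c+1}$-loose. By Lemmas 3.2 and 3.3, with probability at least $0.99$,
$$\tau(u,y)=\tau\quad\text{and}\quad\mathcal A(u,y)=\mathcal A\tag{12}$$
for $u=u(x)$.

Let $W_a^I$ be the contribution of the resampled agents $i\in I$ to $W(F_a\mid\mathcal A\cup\{F_1,\dots,F_{a-1}\})$, evaluated at $x$. By (7) and (8), its mean over $I$ is at least
$$\tfrac12qM_c^2(1+|F_a(x)|)^2\ge B^4/2.$$
Its variance is at most its mean. Since $n\le B$, Chebyshev's inequality shows that, with probability at least $0.99$,
$$\sqrt{W_a^I}\ge\tfrac12B^2e^{\gamma_c}(1+|F_a(x)|)\qquad\text{for all }a\le n.\tag{13}$$

Therefore $\mu(E)/2$ is at most the sum of the probabilities that (12) and (13) both hold. The sum runs over all $u$, all sequences of $n$ positions, and all pairs $(\tau,\mathcal A)$. In each term, $x\sim\mu$ and $y$ is obtained by the move for the fixed list $\mathcal A$.

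Consider one term, and condition on $I$ and $y$. This determines whether (12) holds. The $x_i$ with $i\notin I$ are fixed, while those with $i\in I$ are independent and uniform on the cells of the $y_i$. The numbers $W^I_a$ are exactly the conditional variances in Lemma 3.1 for this distribution. So (13) has conditional probability at most $(50B^{-2}e^{-\gamma_c})^n$.

In every term, $y$ has distribution $\mu$. For a fixed $u$, the events (12) for different pairs $(\tau,\mathcal A)$ are disjoint sets of profiles $y$. Consequently
$$\mu(E)\le2A_c^r(rK)^n(50B^{-2}e^{-\gamma_c})^n\le2A_c^re^{-n\gamma_c}\le2e^{-2KL}.$$
By (3), $\nu(E)\le e^{-L}$. We finish by summing over the $J+1\le L$ classes and adding the probabilities that $x$ is atypical or not robust. $\square$

*Proof of Theorem 3.6.* Suppose that $r\le\kappa KL^2/\ln(m+1)$ for a small absolute constant $\kappa>0$. Let $H(\mathcal A)$ be the entropy under $\mu$, in nats, of the cell of $x_i$, averaged over the agents. Call a list cheap if $H(\mathcal A)\le kL/100$.

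We first attach moves to a cheap list. Let
$$\Gamma=\frac1N\sum_i\mathbb E_\mu\operatorname{Cov}(x_i\mid\text{cell}).$$
A density with covariance $\Sigma$ has differential entropy at most $\frac12\ln\det(2\pi e\Sigma)$; see [4]. The uniform distribution on a cell of volume $p$ has differential entropy $\ln p$. Averaging, and using the concavity of $\ln\det$, gives
$$-\ln\det\Gamma\le2H(\mathcal A)+k\ln(2\pi e)\le kL/32.$$
All eigenvalues of $\Gamma$ are at most $1/12$. So at most $k/4$ of them are smaller than $\eta=e^{-L/8}$.

Let $\Pi$ be the projection onto the eigenspaces with eigenvalue at least $\eta$. With $\bar x_i$ the mean of the cell of $x_i$, set
$$\varphi_i^j(x_i)=\frac\eta K\big\langle\Gamma^{-1}\Pi e_j,\ x_i-\bar x_i\big\rangle,\qquad q=\frac{22gK}{\eta N}.$$
These functions have mean zero on each cell and absolute value at most $\sqrt k/K\le1$. The drift of $(q,\varphi^j)$ is $22g\,\Pi e_j$. Since $g\ge e^{L/2}\sqrt{\ln2}$,
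$$q\sum_j\sigma^2(S_j|\mathcal A)\le qNK=22gK^2e^{L/8}\le g^2/B^2.$$
This verifies (5). Also,
$$M_0q\sqrt N\le22K^2e^{-L/8}\le B^{-5},$$
and $1/N\le q\le1$. Hence the selection succeeds whenever its final list is cheap.

It remains to bound the entropy of that list. Let $x$ be typical, and let $F=V_{t,w_t}-V_{t,j}$ be a margin of class $c$ in its transcript. Since $F(x)\ge0$,
$$\mathbb E_\mu V_{t,j}\le\mathbb E_\mu V_{t,w_t}+4B\sqrt N\le2^{1-c}N.$$
Therefore $p=\frac1N\sum_i\mu\{f_i\ne0\}$ is at most $3\cdot2^{-c}$. By concavity, the average entropy of the $f_i$ is at most
$$p\ln(2e/p)\le C(c+1)2^{-c}.$$

On the event of Lemma 3.7, subadditivity of entropy and (11) now give
$$H(\mathcal A)\le\frac CL\sum_{c=0}^J(c+1)2^{-3c/4}(r\ln A_c+2KL)\le C\Big(\frac{r\ln(m+1)}L+K\Big).$$
The last step uses $\ln A_c\le C(c+1)\ln(m+1)$ for $c<J$, and $\ln A_J\le2^{J/2}$.

For small $\kappa$ and large $L$, the right side is at most $kL/100$. The selection thus succeeds with probability at least $0.9$, contradicting Lemma 3.4. $\square$

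## 4. Conclusions

Repeating a plurality vote can remove the $\sqrt N$ regret of a single election, even when only the winners are announced. For $R\ge1$ and $L\ge C\ln K\ln\ln(8K)$, we have determined the number of rounds needed up to an absolute constant. In particular, regret 1 takes $\Theta(K\ln^2N/\ln(m+1))$ rounds when $N\ge K^{C\ln\ln(8K)}$. For two candidates it takes $(\frac18+o(1))\log_2N\log_3N$ rounds.

Real-valued preferences are essential to the lower bounds. With preferences in $\{0,1\}$, Lemma 2.1 finds a best candidate in $O(K\ln N)$ rounds.

The bounds for general $K$ do not cover smaller $L$, and so do not address the logarithmic gap for one round left in [1]. The leading constant for $K\ge3$ and the number of rounds needed for regret far below 1 are also not determined here.
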